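# Sharp Worst-Case Accuracy Orders for Scalar Extremum Seeking without Measurement of the Applied Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral sliding can cancel a bounded perturbation in the parameter-rate channel of an extremum seeker when the applied parameter is measured. This paper determines, up to constant factors, the cost of removing that measurement. The setting has one parameter, smooth uniformly stable equilibria, a minimum with linear gradient growth, deterministic controllers, and a small perturbation bound $\bar d$. With a drift-free performance sensor, the minimax ultimate parameter error has order $\bar d^{2/3}$. If the sensor may drift, with any positive rate bound up to $\bar d^{5/3}$, the order becomes $\bar d^{1/2}$. The lower bounds hold for explicit three-state plants, even with a known model and unlimited control authority. The first needs only an arbitrarily small uncertainty in the initial state. The upper bounds are attained locally, for unknown plants of any dimension, by a relay whose authority exceeds $\bar d$ by any fixed factor. In the drift-free case, it uses an integral sliding variable built from the performance alone. Matching bounds are also obtained in terms of a lag coefficient at the optimum. A larger lag improves the drift-free accuracy and worsens the accuracy under drift.

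## 1. Introduction

Extremum-seeking control (ESC) searches for the best equilibrium of a plant from measurements of its performance. The classical stability results assume that the plant receives the parameter computed by the controller (Krstić and Wang, 2000; Tan et al., 2006). If only the parameter rate is commanded, a perturbation of that rate accumulates, and past commands no longer determine the operating point.

Kim (2026) resolves this difficulty by integral sliding mode (ISM; Utkin and Shi, 1996). The measured parameter is made to follow a fixed-speed reference, and the resulting ultimate bound has no term in the perturbation size $\bar d$. A rate-mismatch proposition and a numerical ablation show that the same seeker deteriorates without ISM. They leave open whether another controller could recover the accuracy from the performance signal alone.

Robustness studies provide upper bounds for particular schemes. Suttner and Dashkovskiy (2020) obtain ISS-like estimates under input and output disturbances when an averaged system is input-to-state stable. Li et al. (2026) treat delays and measurement bias for static maps. Sliding-mode seekers make the performance track a reference (Korovin and Utkin, 1974; Aminde et al., 2026). On the structural side, unstable zero dynamics restrict feedback performance (Seron et al., 1999). Trollberg and Jacobsen (2018) show that, outside degenerate cases, the zero dynamics bifurcate at a steady-state optimum. These works do not determine the best accuracy over all seekers under an unmeasured rate perturbation.

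This paper determines its order for small $\bar d$ and deterministic controllers, on the class of locally stable plants in Section 2. The answer depends on the bound $\bar\nu_1$ on the sensor drift rate and on a lag coefficient $c$, which measures the first-order effect of the parameter rate on the performance at the optimum.

| Sensor | Worst case for given $c\in[-1,1]$ | Worst case over the class |
|---|---|---|
| $\bar\nu_1=0$ | $\bar d/(\lvert c\rvert+\bar d^{1/3})$ | $\bar d^{2/3}$ |
| $0<\bar\nu_1\le\bar d^{5/3}$ | $\sqrt{\bar d\,(\lvert c\rvert+\bar d^{1/3})}$ | $\bar d^{1/2}$ |

The parameter measurement in Kim (2026) therefore cannot be replaced by higher gain or by a plant model. Without it, even a linear asymptotic gain from the perturbation to the error is impossible on this class. The second row does not approach the first as $\bar\nu_1\to0$.

The lower bounds construct different motions with identical measured outputs, as in accuracy limits for differentiation (Levant, 1998). The drift-free construction adds an area-growth argument of the kind used in control under communication constraints (Tatikonda and Mitter, 2004). The upper bounds start from a perturb-and-observe comparison, familiar from sampled-data ESC (Khong et al., 2013). They then exploit the bifurcation described by Trollberg and Jacobsen: the parameter is held on the stable branch of a fold while bisection locates the fold level.

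In what follows, $\|\cdot\|$ is the Euclidean or induced norm, $|\cdot|_\infty$ is the maximum norm, and $D=d/dt$. The relation $F\asymp G$ means that $F/G$ lies between two positive constants that are independent of $\bar d$, $c$, and the sensing bounds.

## 2. Performance-only extremum-seeking problem

### 2.1 Plant, lag coefficient, and controllers

Consider

$$
\dot x=f(x,\theta),\qquad \dot\theta=u+d,\qquad y=h(x)+\nu, \tag{1}
$$

with $x\in\mathbb R^n$ and scalar $\theta,u,d,y,\nu$. On the normalized interval $\Theta=[-1,1]$, let $\ell(\theta)$ be a curve of equilibria. Write $A(\theta)=f_x(\ell(\theta),\theta)$ and $J=h\circ\ell$, and let $\theta^\star$ minimize $J$. Define

$$
c:=h_x(\ell(\theta^\star))A(\theta^\star)^{-1}\ell'(\theta^\star),\qquad \omega:=|c|+\bar d^{1/3}. \tag{2}
$$

The vector $A^{-1}\ell'$ is the ramp correction of Kim (2026). Equivalently, $c$ is the derivative at the origin of the transfer function from $\theta$ to $y$, linearized at the optimum.

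A *performance-only controller* is a deterministic rule that assigns a locally bounded measurable $u$ to the record $y$, with $u|_{[0,T]}$ determined by $y|_{[0,T]}$. No continuity, memory bound, or amplitude bound is imposed. The loop is *well posed* if, for all admissible data, a solution exists on $[0,\infty)$, and every solution on a compact interval extends to $[0,\infty)$ under every admissible continuation of $(d,\nu)$.

The *ultimate error* of a controller on a plant is the supremum of $\limsup_{t\to\infty}|\theta(t)-\theta^\star|$ over all admissible closed-loop solutions. It is infinite if the loop is not well posed.

### 2.2 Assumptions

Fix $M\ge1$. The following conditions are uniform versions of those in Kim (2026, Assumptions 1–3 and Corollary 2).

**Assumption 1 (Smoothness and uniform stability).** The maps $f,h,\ell$ are twice continuously differentiable near the tube

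$$
\mathcal Z:=\{(x,\theta):\theta\in\Theta,\ \|x-\ell(\theta)\|\le1/M\}
$$

or its relevant projection. On these sets, their first and second derivatives have norms at most $M$. There is a continuously differentiable symmetric $P(\theta)$ such that, on $\Theta$,

$$
M^{-1}I\preceq P\preceq MI,\qquad \|P'\|\le M,\qquad A^\top P+PA\preceq-I.
$$

**Assumption 2 (Linear gradient growth).** One has $|\theta^\star|\le1/4$ and

$$
M^{-1}\le \frac{J'(\theta)}{\theta-\theta^\star}\le M\qquad(\theta\in\Theta\setminus\{\theta^\star\}).
$$

Let $\mathcal P_M$ denote the plants, of all dimensions, that satisfy these two assumptions. The Lyapunov inequality gives $\|\xi\|^2\le2M\|\xi\|\|A\xi\|$ for every $\xi$. Hence $\|A^{-1}\|\le2M$ and $|c|\le2M^3$.

**Assumption 3 (Admissible data).** The initial condition satisfies $|\theta(0)|\le1/4$ and $\|x(0)-\ell(\theta(0))\|\le1/(8M^3)$. The perturbation is measurable with $|d|\le\bar d$. The sensing disturbance lies in $W^{2,\infty}$, with $|\dot\nu|\le\bar\nu_1$ and $|\ddot\nu|\le\bar\nu_2$. Two cases are considered:

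- **(S0)** $\bar\nu_1=0$, so that $\nu$ is an unknown constant.
- **(S1)** $0<\bar\nu_1\le\bar d^{5/3}$ and $\bar\nu_2>0$.

## 3. Indistinguishable motions of a three-state plant

### 3.1 Test plants

Both lower bounds use the linear cascade

$$
\dot x_1=\theta-x_1,\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=x_2-x_3. \tag{3}
$$

Set $z=x_3$, so that $\dot z=x_2-x_3$ and $\ddot z=x_1-2x_2+x_3$. For $a\in[0,1]$, define two polynomial functions of the state:

$$
h_{\rm A}=\tfrac12z^2-(a+z^2)\dot z+\ddot z,\qquad h_{\rm B}=\tfrac12z^2+a\dot z. \tag{4}
$$

Both plants have $J(\theta)=\theta^2/2$. They belong to $\mathcal P_M$ for all $M\ge M_0$, where $M_0$ is an absolute constant. Since $A^{-1}\ell'=-(1,2,3)^\top$, their lag coefficients are $-a$ and $a$. Reflecting $(x,\theta,u,d)$ gives the opposite signs. The plants are globally defined, and in this section the controller may also leave $\Theta$.

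Write $X=(\theta,x_1,x_2,x_3)$. Every $z\in W^{4,\infty}_{\rm loc}$ determines a trajectory of (3) through

$$
X=\bigl((1+D)^3z,(1+D)^2z,(1+D)z,z\bigr),\qquad \dot\theta=\mathcal Lz:=D(1+D)^3z.
$$

If $|X|_\infty\le r$, then $|D^kz|\le2^kr$ for $k\le3$. Leibniz's rule then gives

$$
|D^k(z^2)|\le4^kr^2,\qquad |D^k(z^3)|\le6^kr^3\qquad(0\le k\le3). \tag{5}
$$

Suppose $z$ is a closed-loop trajectory and $\tilde z$ produces the same measured output on $[0,T]$. The controller issues the same command for both. Consequently, $\tilde z$ is a closed-loop trajectory on $[0,T]$ for the perturbation

$$
\tilde d=d+\mathcal L(\tilde z-z). \tag{6}
$$

### 3.2 Exact sensing

**Lemma 1 (Output-preserving escape).** *Let $0<\bar d\le1/2$ and*

$$
r:=\frac{\bar d}{64(a+\bar d^{1/3})}.
$$

*Let $z$ be a trajectory of (3) with $|X(t)|_\infty<r$ for $t\ge t_1$. For every $T\ge t_1+r^{-1/2}$ and $\delta>0$, there are $T^+>T$ and a trajectory $\tilde z$ on $[0,T^+]$, with the same output $h_{\rm A}$, such that*

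1. *$|\tilde X-X|_\infty\le\delta$ and $|\mathcal L(\tilde z-z)|\le\delta$ on $[0,T]$;*
2. *$|\tilde X(T^+)|_\infty=r$;*
3. *$|\mathcal L(\tilde z-z)|\le\bar d/2$ on $[T,T^+]$.*

*Proof.* Let $y=h_{\rm A}(x)\in W^{2,\infty}_{\rm loc}$. The trajectories with this output are the solutions of

$$
\ddot{\tilde z}=(a+\tilde z^2)\dot{\tilde z}-\tfrac12\tilde z^2+y(t). \tag{7}
$$

The difference $e=\tilde z-z$ satisfies

$$
\ddot e-a\dot e=F:=\tfrac13D(\tilde z^3-z^3)-\tfrac12(\tilde z^2-z^2). \tag{8}
$$

Continuous dependence and two differentiations of (8) show that $e\to0$ in $C^4[0,T]$ as $(e(T),\dot e(T))\to0$. Hence there is a disc $S$ of data $(\tilde z(T),\dot{\tilde z}(T))$ whose solutions satisfy item 1 and have $|\tilde X|_\infty<r$ on $[t_1,T]$.

Suppose that none of these solutions reaches $|\tilde X|_\infty=r$ after $T$. They then exist for all time, and the planar flow $\varphi_t$ of (7), started at $T$, maps $S$ into $[-r,r]\times[-2r,2r]$. Liouville's formula gives

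$$
\int_S\exp\Bigl(\int_T^t(a+\tilde z^2)\,dt'\Bigr)=\operatorname{area}\varphi_t(S)\le8r^2.
$$

By monotone convergence, $\int_T^\infty\tilde z^2\,dt<\infty$ for almost every datum. Since $\tilde z,\dot{\tilde z},\ddot{\tilde z}$ are bounded, Barbalat's lemma gives $(\tilde z,\dot{\tilde z})\to0$ for these data. By Egorov's theorem, the convergence is uniform on a set $S'$ of positive area, so $\operatorname{area}\varphi_t(S')\to0$. This is impossible because the Jacobian determinant is at least one.

Choose a solution that reaches $|\tilde X|_\infty=r$, and let $T^+$ be the first such time after $T$. This proves item 2.

On $[t_1,T^+]$, (5) and $r\le1/81$ give

$$
|e|\le2r,\qquad |D^kF|\le16r^2+144r^3\le18r^2\quad(k=0,1,2).
$$

Let $\psi=\dot e-ae$, so that $\dot\psi=F$. For $t\in[T,T^+]$, the mean of $\psi$ over $[t-r^{-1/2},t]$ has modulus at most $4r^{3/2}+2ar$. The value $\psi(t)$ differs from this mean by at most $9r^{3/2}$. Thus

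$$
|\dot e(t)|\le13r^{3/2}+4ar.
$$

Equation (8) also gives $|D^{k+2}e|\le|D^{k+1}e|+18r^2$ for $k\le2$. Since $\mathcal L=D+3D^2+3D^3+D^4$,

$$
|\mathcal Le|\le8|\dot e|+216r^2\le32r(a+4\sqrt r)\le\bar d/2.
$$

The last step uses $r\le\bar d^{2/3}/64$. ∎

**Theorem 1 (Lower bound with exact sensing).** *Let $a\in[0,1]$, $0<\bar d\le1/2$, and $\delta_0>0$. Consider (3) with output $h_{\rm A}$, $\nu\equiv0$, and any well-posed performance-only controller. There is a closed-loop solution with $|X(0)|_\infty\le\delta_0$, $|d|\le\bar d$, and*

$$
\limsup_{t\to\infty}|\theta(t)|\ge\frac{\bar d}{64(a+\bar d^{1/3})}. \tag{9}
$$

*In particular, the single plant with $a=0$ forces the error $\bar d^{2/3}/64$ for every $\bar d\le1/2$.*

*Proof.* Reduce $\delta_0$, if necessary, so that these initial conditions are admissible. Let $r$ be the right-hand side of (9), and suppose that every such solution has $\limsup|\theta|<r$. In (3), $\limsup|x_i|\le\limsup|\theta|$. Every such solution therefore eventually satisfies $|X|_\infty<r$.

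Construct closed-loop solutions $(X_k,d_k)$ on $[0,\infty)$ and times $T_k$ with

$$
d_k=0\ \text{on }(T_k,\infty),\qquad |d_k|\le(1-2^{-k-1})\bar d,\qquad |X_k(0)|_\infty\le(1-2^{-k})\delta_0. \tag{10}
$$

Start with $X_0(0)=0$, $d_0=0$, and $T_0=0$. Given stage $k$, apply Lemma 1 with a sufficiently large $T\ge T_k+1$ and $\delta=2^{-k-2}\min\{\bar d,\delta_0\}$. Set $T_{k+1}=T^+$, define $d_{k+1}$ on $[0,T_{k+1}]$ by (6), and continue the new solution with zero perturbation. Items 1 and 3 preserve (10).

On $[0,T_k]$, all stages from $k$ onward have the same $y$ and $u$. By item 1, their states and perturbations converge uniformly there. The limit is thus a closed-loop solution with $|d|\le\bar d$ and $|X(0)|_\infty\le\delta_0$. Items 1 and 2 give $|X(T_k)|_\infty\ge r-2^{-k-1}\bar d$ for $k\ge1$. Since $T_k\to\infty$, the limit has $\limsup|\theta|\ge r$, a contradiction. ∎

The construction never changes an output that has already been fixed. It therefore covers discontinuous controllers and controllers that begin with a long identification experiment.

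### 3.3 Arbitrarily slow drift

**Theorem 2 (Lower bound under drift).** *Let $a\in(0,1]$ and $\bar d,\bar\nu_1,\bar\nu_2>0$. Consider (3) with output $h_{\rm B}$, $X(0)=0$, and any well-posed performance-only controller. There are $d$ and a bounded smooth $\nu$, with $|d|\le\bar d$, $|\dot\nu|\le\bar\nu_1$, and $|\ddot\nu|\le\bar\nu_2$, for which a closed-loop solution satisfies*

$$
\limsup_{t\to\infty}|\theta(t)|\ge\tfrac1{12}\sqrt{a\bar d}. \tag{11}
$$

*Proof.* Let $r=\sqrt{a\bar d}/12$, and suppose that every admissible solution has $\limsup|\theta|<r$. Take a solution for which $d$ and $\nu$ eventually vanish. Choose $T$ such that $d=\nu=0$ and $|X|_\infty<r$ on $[T,\infty)$.

Let $m$ be a smooth nondecreasing function that vanishes up to $T+1$ and eventually equals $r^2$. Stretch the transition until $|D^km|\le\min\{r^2,\bar\nu_1,\bar\nu_2\}$ for $k=1,2,3$. Define $\tilde z=z+e$ by $e=0$ on $[0,T]$ and

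$$
a\dot e=\tfrac12(z^2-\tilde z^2)-m\qquad(t\ge T). \tag{12}
$$

With sensing disturbance $\nu+m$, the trajectory $\tilde z$ has the same measured output as $z$. While $|\tilde X|_\infty\le r$, (5) gives $a|D^{k+1}e|\le(4^k+1)r^2$ for $k\le3$. Therefore

$$
|\mathcal Le|\le(2+15+51+65)r^2/a\le\bar d.
$$

Once $m=r^2$, (12) gives $a\dot e\le-r^2/2$. Hence $|\tilde X|_\infty$ reaches $r$ at a finite first time $T^+>T$.

By (6), $\tilde z$ is an admissible closed-loop solution up to $T^+$. Continue it with $d=0$. Let the sensing disturbance finish its ramp and then return to zero along the reflected ramp. The new solution again has eventually vanishing disturbances, so the construction can be repeated later without changing the past.

Starting from $d=\nu=0$ and repeating indefinitely gives an admissible solution with $0\le\nu\le r^2$ and $\limsup|X|_\infty\ge r$. This contradicts the supposition. ∎

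A second parameter can take the place of the drift.

**Corollary 1 (Two parameters).** *Take two copies of (3), with last states $z_1,z_2$ and rate channels $\dot\theta_i=u_i+d_i$, $|d_i|\le\bar d$. Let the initial state be zero and let $y=(z_1^2+z_2^2)/2+a\dot z_1$ be measured exactly, with $a\in(0,1]$. Every well-posed performance-only controller has a solution with $\limsup|\theta|_\infty\ge\sqrt{a\bar d}/16$.*

*Proof.* Repeat the preceding proof with $r=\sqrt{a\bar d}/16$ and the joint state $X$. Set $\tilde z_2=z_2+m$, where $m$ rises from $0$ to $2r$ so slowly that $|\mathcal Lm|\le\bar d$. Preserve the output by setting $\tilde z_1=z_1+e$ with $a\dot e=\frac12\sum_i(z_i^2-\tilde z_i^2)$. The ramp forces $|\tilde X|_\infty$ to reach $r$. Until then, (5) gives $|\mathcal Le|\le250r^2/a\le\bar d$. ∎

## 4. Dynamic reduction under an uncertain search rate

Fix an authority ratio $K>1$ and set $k_\pm=K\pm1$. All commands below satisfy $u\in\{-K\bar d,K\bar d\}$. In Sections 4 and 5, constants depend only on $(M,K)$, the unnumbered constant $C$ may change between occurrences, and $\bar d$ is sufficiently small.

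The controller first holds $u=K\bar d$ until $t_0:=8M\log(1/\bar d)$. With $\varepsilon:=\bar d^{1/3}$, introduce

$$
s=\varepsilon(t-t_0),\qquad p=\frac{\theta-\theta^\star}{\varepsilon^2},\qquad v=\frac u{\bar d},\qquad Y(s)=\frac1{\varepsilon^3}\int_{t_0}^ty\,dt',
$$

$$
V(p)=\frac{J(\theta^\star+\varepsilon^2p)-J(\theta^\star)}{\varepsilon^4},\qquad \gamma=\frac c\varepsilon,\qquad b=\frac{J(\theta^\star)+\nu}{\varepsilon^4}.
$$

The controller knows $s$, $v$, and $Y$. The rate $dp/ds$ has the sign of $v$ and modulus in $[k_-,k_+]$. Assumption 2 gives $M^{-1}\le V'(p)/p\le M$. The offset $b$ is constant in (S0), and $|db/ds|\le1$ in (S1).

**Lemma 2 (Integrated-output decomposition).** *There is $C_0\ge1$ such that, while $\theta\in\Theta$, the trajectory remains in $\mathcal Z$ and, for almost every $s\ge0$,*

$$
\frac{dY}{ds}=b+V(p)+\frac d{ds}(\gamma p+g)+q,\qquad |g|\le C_0,\qquad |q|\le C_0\varepsilon(|p|+\varepsilon), \tag{13}
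$$

*where $g$ is locally absolutely continuous.*

*Proof.* The deviation $\xi=x-\ell(\theta)$ satisfies $\dot\xi=A(\theta)\xi-\ell'(\theta)\dot\theta+R_f$, with $\|R_f\|\le M\|\xi\|^2/2$. Let $U=\xi^\top P(\theta)\xi$. If $\|\xi\|\le1/(4M^2)$ and $k_+\bar d\le1/(4M)$, then

$$
\dot U\le-\tfrac12\|\xi\|^2+2M^2k_+\bar d\,\|\xi\|\le-\frac U{4M}+4M^4k_+^2\bar d^2.
$$

Consequently,

$$
\|\xi(t)\|\le\frac{e^{-t/(8M)}}{8M^2}+4M^3k_+\bar d.
$$

For small $\bar d$, this keeps $\|\xi\|$ below $1/(4M^2)$. It also gives $\|\xi\|\le C\bar d$ after $t_0$.

Set $h_x^\star=h_x(\ell(\theta^\star))$ and $\Lambda=h_x^\star A(\theta^\star)^{-1}$. The maps $A$, $\ell'$, and $h_x\circ\ell$ are uniformly Lipschitz. For $t\ge t_0$,

$$
\Lambda\dot\xi=h_x^\star\xi-c\dot\theta+R_1,\qquad h(x)=J(\theta)+h_x^\star\xi+R_2,
$$

with $|R_1|+|R_2|\le C\bar d(|\theta-\theta^\star|+\bar d)$. Eliminate $h_x^\star\xi$, divide by $\varepsilon^4$, and put $g=\Lambda\xi/\varepsilon^3$. ∎

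Define

$$
C_1:=2M^3+3C_0,\qquad N_0:=(C_1/\varepsilon)^{1/2}.
$$

Then $|\gamma|\le N_0^2$, and $|q|\le N_0^2$ throughout $\Theta$. On any region $|p|\le CN_0$, (13) gives $|q|\le1$ for small $\bar d$.

## 5. Performance-only sliding-mode extremum seeker

The seeker has three modes, each operated at a scale $N\in[1,N_0]$. The lemmas below apply as long as $\theta\in\Theta$ and the stated bound on $q$ holds. The proof of Theorem 3 verifies both conditions. A constant $N_*\ge2$ is chosen after all numbered constants, none of which depends on it.

### 5.1 Comparison relay

The relay at scale $N$ holds $v$ on blocks of length $2N$. At the end of the block $[s,s+2N]$, it reverses $v$ exactly when

$$
\Delta:=Y(s+2N)-2Y(s+N)+Y(s)>0.
$$

**Lemma 3 (Recentering).** *There is a constant $B$ such that, if $|\gamma|\le N^2$ and $|q|\le N^2$, the relay started at $s_0$ gives*

$$
|p(s)|\le\max\{|p(s_0)|+BN-k_-(s-s_0),\ BN\}. \tag{14}
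$$

*Proof.* By (13),

$$
\Bigl|\Delta-\int_s^{s+N}\bigl[V(p(s'+N))-V(p(s'))\bigr]ds'\Bigr|\le N^2+2N|\gamma|+4C_0+2N^3\le(5+4C_0)N^3.
$$

The four terms come from $b$, $\gamma p$, $g$, and $q$. Put $R=M(6+4C_0)N/k_-$ and $L=2k_+N$, so that $L$ bounds the travel in one block.

If a block starts with $|p|\ge R+L$, then $|p|\ge R$ throughout it. The integral then has the sign of $pv$ and modulus at least $Rk_-N^2/M=(6+4C_0)N^3$. The next block therefore starts by moving toward zero. If a block starts with $|p|<R+L$, then $|p|\le R+3L$ throughout the next block.

Let $\bar p_j=|p(s_0+2Nj)|$. In both cases, for $j\ge1$, one has $|p|\le\max\{\bar p_j,R+3L\}$ on block $j$ and

$$
\bar p_{j+1}\le\max\{\bar p_j-2k_-N,\ R+3L\}.
$$

On block $0$, $|p|\le\bar p_0+L$. Iteration gives (14) with $B=(R+3L)/N$. ∎

Given a known bound $|p|\le\bar p$, *recentering* means running the relay for time $\bar p/k_-$, rounded up to whole blocks. It ends with $|p|\le BN$.

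### 5.2 Lag test

After recentering, apply $v=K$ on $[s,s+1]$ and $v=-K$ on $[s+1,s+2]$. The test *passes* if

$$
\Gamma:=2Y(s+1)-Y(s)-Y(s+2)
$$

satisfies $|\Gamma|\ge k_-N^2/4$. Also record $\hat b:=Y(s+1)-Y(s)$. Set $\kappa=k_-/(16k_+)$.

**Lemma 4 (Scale and sign of the lag).** *Suppose $N\ge N_*$, $|\gamma|\le N^2$, and $|q|\le1$. A passed test implies $|\gamma|\ge\kappa N^2$ and $\operatorname{sgn}\gamma=\operatorname{sgn}\Gamma$. A failed test implies $|\gamma|\le(N/2)^2$. In (S0), $|\hat b-b|\le H_1N^2$ for a constant $H_1\ge1$.*

*Proof.* The number $\varkappa=2p(s+1)-p(s)-p(s+2)$ lies in $[2k_-,2k_+]$. During the test, $|p|\le BN+2k_+$. Equation (13) gives

$$
|\Gamma-\gamma\varkappa|\le Mk_+(BN+2k_+)+4C_0+3\le k_-N^2/8,
$$

once $N_*$ is large. A pass gives the stated sign and $|\gamma|\varkappa\ge k_-N^2/8$. A failure gives $|\gamma|\le3N^2/16$. Integrating (13) over $[s,s+1]$ gives the last assertion. ∎

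### 5.3 Integral sliding on the performance

Assume (S0), and suppose a test has passed at scale $N$. Since the sign of $\gamma$ is now known, replacing $(p,v,\gamma)$ by their negatives if necessary gives

$$
\kappa N^2\le\gamma\le N^2.
$$

Choose a level $\lambda$ and write $\mu=\lambda-b$. If $Y-\lambda s$ were constant and the remainders in (13) were absent, the motion would obey $\gamma\,dp/ds=\mu-V(p)$. This equation has a stable equilibrium for small $\mu>0$ and no equilibrium for $\mu<0$. The following sampled law reproduces that distinction.

Set

$$
w:=N^{-2},\qquad \tau:=C_2w,\qquad C_2:=4C_0/(\kappa k_-).
$$

At times $s_j=s_0+j\tau$, starting from $\sigma_0=0$, apply

$$
v_j=\begin{cases}K,&\sigma_j\le0,\\-K,&\sigma_j>0,\end{cases}\qquad
\sigma_{j+1}=\begin{cases}\sigma_j+Z_j,&v_jZ_j>0,\\ \sigma_j,&v_jZ_j\le0,\end{cases} \tag{15}
$$

where $v_j$ is held on $[s_j,s_{j+1})$ and $Z_j:=Y(s_{j+1})-Y(s_j)-\lambda\tau$. Discarding increments is a form of conditional integration, the usual device against windup.

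Each *run* is prepared by recentering and then applying $v=K$ for time $(B+1)N/k_-$. It therefore starts with

$$
N\le p(s_0)\le H_2N,\qquad H_2:=\max\{B+(B+1)k_+/k_-,\ 8\sqrt{MH_1}\}.
$$

The run stops with an *alarm* at the first step for which $Z_j>H_3$, where

$$
H_3:=\bar G+C_2\bigl(2H_1+1+M(H_2+1)^2\bigr),\qquad \bar G:=C_2k_++2C_0.
$$

**Lemma 5 (Fold test).** *There are constants $H_4,C_5,C_6$ with the following properties. Suppose $N\ge N_*$, $|q|\le1$, and $|\mu|\le2H_1N^2$, and put $\mu_0=C_5w^2$. Then $|p|\le H_4N$ throughout the run, and:*

1. *If $\mu\le-\mu_0$, an alarm occurs within time $C_6N^4$.*
2. *If $\mu\ge\mu_0$, no alarm ever occurs, and $|p|\le C\sqrt\mu$ after time $C_6N^4$.*

*Proof.* Write $p_j=p(s_j)$ and $g_j=g(s_j)$, and let $W_j$ be the mean of $V(p)+q$ over step $j$. Equation (13) gives

$$
Z_j=G_j-\tau(\mu-W_j),\qquad G_j:=\gamma(p_{j+1}-p_j)+g_{j+1}-g_j. \tag{16}
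$$

Since $\gamma k_-\tau\ge4C_0$, the increment $G_j$ has the sign of $v_j$, and $2C_0\le|G_j|\le\bar G$.

*Confinement.* By (16), a step on which $|p|\le(H_2+1)N$ causes no alarm. Since $V(p)\ge p^2/(2M)$, there is $H_4\ge H_2+1$ such that a step on which $|p|\ge(H_4-1)N$ throughout causes an alarm. Take $N_*$ so large that $2k_+\tau\le N$. Then $|p|\le H_4N$ up to the end of the first alarm step.

It follows that $\tau|\mu-W_j|\le C$ and $|Z_j|\le C$ throughout the run. An accepted increment satisfies $\sigma_jZ_j\le0$, so $|\sigma_j|\le C$ as well.

*Slow coordinate.* Define

$$
\zeta_j:=p_j+(g_j-\sigma_j)/\gamma.
$$

On an accepted step, $\gamma(\zeta_{j+1}-\zeta_j)=\tau(\mu-W_j)$. On a discarded step, $\gamma(\zeta_{j+1}-\zeta_j)=G_j$, while (16) gives $v_j\tau(\mu-W_j)\ge v_jG_j>0$. In both cases,

$$
\gamma(\zeta_{j+1}-\zeta_j)=\alpha_j\tau(\mu-W_j),\qquad 1/C\le\alpha_j\le1.
$$

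Thus, for a constant $C_3$ and all $s\in[s_j,s_{j+1}]$,

$$
\begin{gathered}
\zeta_{j+1}-\zeta_j=\beta_j(\mu-W_j),\qquad \beta_j\ge w^2/C_3,\\
|\zeta_{j+1}-\zeta_j|\le C_3w,\qquad |p(s)-\zeta_j|\le C_3w.
\end{gathered} \tag{17}
$$

Because $\varepsilon\le C_1w$, (13) and Young's inequality give $|q|\le p^2/(4M)+Cw^2$. Together with (17), this yields a constant $C_4$ such that

$$
\frac{\zeta_j^2}{8M}-C_4w^2\le W_j\le2M\zeta_j^2+C_4w^2. \tag{18}
$$

Set $C_5=C_4+2MC_3^2+1$, and enlarge $N_*$ so that $2C_3w\le N$.

*Descent time.* Call step $j$ descending if

$$
W_j-\mu\ge\frac{\zeta_j^2+w^2}{16M}.
$$

By (17), such a step lowers $\zeta_j$ by at least $w^2(\zeta_j^2+w^2)/C$. Between $\zeta_{j+1}$ and $\zeta_j$, one has $\zeta^2+w^2\le C(\zeta_j^2+w^2)$. Hence $\arctan(\zeta_j/w)$ decreases by at least $w^3/C$. There can be at most $Cw^{-3}$ consecutive descending steps. Choose $C_6$ so that these steps and one more take time at most $C_6N^4$.

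If $\mu\le-\mu_0$, (18) makes every step descending. This proves item 1.

*Invariant interval.* Let $\mu\ge\mu_0$. Initially $\zeta_0\ge0$. If $0\le\zeta_j\le C_3w$, (18) gives $W_j<\mu$, so $\zeta_{j+1}\ge\zeta_j$. If $\zeta_j>C_3w$, (17) gives $\zeta_{j+1}\ge0$. Thus $\zeta_j\ge0$ throughout the run.

Put $\bar\zeta=\sqrt{32M\mu}\le H_2N$. By (18), every step with $\zeta_j\ge\bar\zeta$ is descending. Hence

$$
0\le\zeta_j\le\max\{\zeta_0,\bar\zeta+C_3w\}\le H_2N+C_3w.
$$

So $|p|\le(H_2+1)N$ on every step of the run, and no step causes an alarm. Within time $C_6N^4$, the coordinate falls below $\bar\zeta$, and afterward it cannot exceed $\bar\zeta+C_3w$. Since $w\le\sqrt\mu$, item 2 follows. ∎

### 5.4 Level bisection and practical convergence

**Theorem 3 (Attainable accuracy).** *For every $M\ge1$ and $K>1$, there are $C,\bar d_0>0$ such that the following holds for $0<\bar d\le\bar d_0$. In each sensing case, there is a performance-only controller, depending only on $(M,K,\bar d)$, with $u\in\{-K\bar d,K\bar d\}$ and with switches at least $1/C$ apart. For every plant in $\mathcal P_M$ and all admissible data, the trajectory remains in $\mathcal Z$ and*

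$$
\begin{aligned}
|\theta(t)-\theta^\star|&\le C\,\bar d/\omega &&\text{for }t\ge C\bar d^{-1}\log(1/\bar d) &&\text{in (S0)},\\
|\theta(t)-\theta^\star|&\le C\sqrt{\bar d\,\omega} &&\text{for }t\ge C\bar d^{-1} &&\text{in (S1)}.
\end{aligned} \tag{19}
$$

*Proof. Startup.* The initial hold moves $\theta$ by $o(1)$ as $\bar d\to0$. Next, recenter at scale $N_0$ with the bound $|p|\le\varepsilon^{-2}$. Up to any first exit from $\Theta$, Lemma 3 gives

$$
|\theta|\le|\theta^\star|+|\theta(t_0)-\theta^\star|+B\varepsilon^2N_0\le\tfrac34+o(1).
$$

There is therefore no exit. This stage takes physical time $O(1/\bar d)$.

In every later stage, Lemmas 3–5 give $|p|\le CN_0$ for as long as $\theta\in\Theta$ and $|q|\le1$. For small $\bar d$, both conditions hold on the larger region $|p|\le2CN_0$. A first-exit argument shows that they never fail.

*Scale selection.* Start with $N=N_0$. While $N\ge N_*$, perform the lag test. Stop if it passes. Otherwise halve $N$ and recenter. Lemma 4 preserves $|\gamma|\le N^2$. The loop takes scaled time $O(N_0)$ and ends either with $1\le N<N_*$ or with $\kappa N^2\le|\gamma|\le N^2$. In both cases,

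$$
N^2\asymp1+|\gamma|=\omega/\varepsilon. \tag{20}
$$

In (S1), run the comparison relay forever at the final scale. By (14), the physical error is at most $2B\varepsilon^2N\le C\sqrt{\bar d\omega}$. In (S0) with $N<N_*$, do the same. Then $\omega\asymp\varepsilon$, and the error is at most $C\varepsilon^2\le C\bar d/\omega$.

*Bisection.* It remains to treat (S0) after a passed test. Start with $\lambda_\pm=\hat b\pm H_1N^2$. Perform a run at the midpoint $\lambda$ until an alarm occurs or time $C_6N^4$, rounded up to whole steps, has elapsed. After an alarm, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$.

All tested levels satisfy $|\mu|\le2H_1N^2$. By Lemma 5, an alarm implies $b>\lambda-\mu_0$, and its absence implies $b<\lambda+\mu_0$. Thus

$$
\lambda_--\mu_0\le b\le\lambda_++\mu_0
$$

is preserved. After $O(\log N)$ runs, $\lambda_+-\lambda_-\le\mu_0$.

Perform one last run, without a time limit, at $\lambda=\lambda_++2\mu_0$. Then $\mu_0\le\mu\le4\mu_0$, and $4\mu_0\le2H_1N^2$ for large $N_*$. Lemma 5 gives $|p|\le CN^{-2}$ after time $C_6N^4$. By (20), the physical error is at most $C\varepsilon^2N^{-2}\le C\bar d/\omega$. The runs up to that time take physical time at most

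$$
C\varepsilon^{-1}N_0^4\log N_0\le C\bar d^{-1}\log(1/\bar d).
$$

Finally, each command is held for scaled time at least $\min\{1,\tau\}$, and $\tau/\varepsilon\ge C_2/C_1$. This gives the dwell bound and well-posedness. ∎

## 6. Minimax accuracy

Let $E(\bar d)$ be the infimum, over performance-only controllers, of the worst ultimate error on $\mathcal P_M$. Define $E(\bar d,c)$ in the same way on the plants in $\mathcal P_M$ with lag coefficient $c$.

**Theorem 4 (Sharp accuracy orders).** *Fix $M\ge M_0$. For all sufficiently small $\bar d$, uniformly in $|c|\le1$ and in the sensing bounds allowed by Assumption 3,*

$$
\begin{aligned}
E(\bar d,c)&\asymp\frac{\bar d}{|c|+\bar d^{1/3}}, & E(\bar d)&\asymp\bar d^{2/3} &&\text{in (S0)},\\
E(\bar d,c)&\asymp\sqrt{\bar d\,(|c|+\bar d^{1/3})}, & E(\bar d)&\asymp\bar d^{1/2} &&\text{in (S1)}.
\end{aligned}
$$

*The same orders hold under the restriction $|u|\le K\bar d$ for any fixed $K>1$.*

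*Proof.* Theorem 3 gives all the upper bounds, since $\bar d^{1/3}\le\omega\le2M^3+1$.

Theorem 1 with $a=|c|$ gives $E(\bar d,c)\ge\bar d/(64\omega)$ in both cases. This settles (S0). In (S1), if $|c|\le\bar d^{1/3}$, then $\omega^3\le8\bar d$, so $\bar d/\omega\ge\sqrt{\bar d\omega/8}$. If $|c|>\bar d^{1/3}$, then $|c|\ge\omega/2$, and Theorem 2 gives the required bound.

The lower bounds on $E(\bar d)$ follow by taking $c=0$ in (S0) and $c=1$ in (S1). ∎

**Remark 1 (Authority and the role of ISM).** The condition $K>1$ cannot be relaxed. If $|u|\le\bar d$, the choice $d=-u$ holds the plant at a nonoptimal equilibrium. This is the stall mechanism of Kim (2026, Proposition 2). Above that threshold, additional authority changes only the constants in Theorem 4, whereas measuring $\theta$ removes $\bar d$ from the ultimate bound.

**Remark 2 (Interpretation of the exponents).** The perturbation needs time about $r/\bar d$ to move the parameter by $r$. Over that time, the term $\ddot z$ in (4) can have mean of order $\bar d^2/r$. It hides a performance change of order $r^2$ when $r^3$ is of order $\bar d^2$. The lag term has the size $|c|\bar d$, which may be much larger. With a constant offset, however, its integral measures displacement, and (15) uses it in place of the missing sensor. Drift moves the level on which this measurement relies, leaving the balance $r^2\asymp|c|\bar d$.

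**Remark 3 (Scope of the lower bounds).** The lower bounds concern the worst plant with a given lag coefficient, and particular plants may allow smaller errors. The disturbances are chosen for the given deterministic controller. The excursions in Theorem 2 become rarer as $\bar\nu_1\to0$, so no bound on a time-averaged error is asserted. For two parameters, Corollary 1 excludes the order $\bar d^{2/3}$ even with exact sensing, but no matching upper bound is claimed.

## 7. Tubular-reactor example

The lag coefficient can be computed for the discretized reactor in Kim (2026), which follows Trollberg and Jacobsen (2018). With $n_c=40$ cells and $k_1>k_2>0$, the model is

$$
\dot a_i=-n_c\theta(a_i-a_{i-1})-k_1a_i,\qquad \dot b_i=-n_c\theta(b_i-b_{i-1})+k_1a_i-k_2b_i,
$$

with $a_0=1$, $b_0=0$, and $h=-b_{n_c}$. The variables $m_i^{(1)}=a_i$ and $m_i^{(2)}=a_i+(1-k_2/k_1)b_i$ form two uncoupled cascades with decay rates $k_1,k_2$ and unit inlet values. The output is

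$$
h=\frac{k_1}{k_1-k_2}\bigl(m_{n_c}^{(1)}-m_{n_c}^{(2)}\bigr).
$$

Put $\varrho_j=n_c\theta/(n_c\theta+k_j)$. The equilibrium of cascade $j$ is $m_i^{(j)}=\varrho_j^i$, with parameter derivative

$$
S_{j,i}=\frac{ik_j\varrho_j^i}{\theta(n_c\theta+k_j)}.
$$

The ratio

$$
\frac{S_{1,n_c}}{S_{2,n_c}}=\frac{k_1}{k_2}\Bigl(\frac{n_c\theta+k_2}{n_c\theta+k_1}\Bigr)^{n_c+1}
$$

has a positive derivative in $\theta$. An interior optimum is therefore unique and nondegenerate, and both outlet derivatives there equal some $S^\star>0$.

The ramp correction of cascade $j$ solves $\chi_i=\varrho_j\chi_{i-1}-S_{j,i}/(n_c\theta+k_j)$ with $\chi_0=0$. Hence $\chi_{n_c}=-(n_c+1)S_{j,n_c}/[2(n_c\theta+k_j)]$, and (2) gives

$$
c=\frac{k_1(n_c+1)S^\star}{2(n_c\theta^\star+k_1)(n_c\theta^\star+k_2)}>0.
$$

For $(k_1,k_2)=(1,0.02)$ and $\theta^\star\approx0.2442$, this is $c\approx0.060$.

The model is smooth, and its state matrix is Hurwitz for $\theta>0$. After an affine rescaling of a compact positive interval centered at $\theta^\star$, it belongs to some $\mathcal P_M$. For a drift-free outlet sensor and sufficiently small $\bar d$, Theorem 3 therefore gives a local error $O(\bar d)$ without measuring the feed velocity. This asymptotic statement does not certify the perturbation levels simulated in Kim (2026).

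## 8. Conclusion

The accuracy of deterministic scalar extremum seeking without a parameter measurement was determined up to constants, for small matched rate perturbations, uniformly stable plants, and linear gradient growth. The minimax error has order $\bar d^{2/3}$ with a drift-free sensor. It has order $\bar d^{1/2}$ under any positive drift-rate bound up to $\bar d^{5/3}$. Three-state plants force these errors even when the model is known, and a model-free relay attains them with any fixed authority ratio above one.

The best constants, the multivariable upper bound, and the effect of randomization against disturbances fixed in advance are not settled here.
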